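# The Squared Gross-Exposure Bound Is Sharp for Vast Portfolios under Pairwise Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Zhang and Yu (2008) showed that a portfolio of $p$ assets, selected from $n$ observations with gross exposure at most $c$, has excess variance of order at most $c^2\sqrt{(\log p)/n}$. One of their sufficient conditions restricts only the return series of pairs of assets. For jointly i.i.d. normal returns, the factor $c^2$ can be reduced to $c$. We show that under pairwise assumptions no procedure improves the bound.

Suppose that all variances are at most one and that the returns of every pair of assets form an exact i.i.d. normal sample. For all $p\ge12$, all $c\ge1$ and all $n$ above an absolute constant, the minimax excess variance is of order $\min\{1,c^2\sqrt{(\log p)/n}\}$. So is the minimax error in estimating the optimal variance. If every $d\ge2$ assets form an i.i.d. normal sample, both rates are $\min\{1,(c+c^2/\sqrt d)\sqrt{(\log p)/n}\}$, provided that $p\ge n^{70\min(d,c^2)}$. Some restriction on $p$ is necessary when $d\ge4$. The lower bounds come from markets in which a false hedge is planted beside a true one without changing the sample distribution of any small group of assets.

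## 1 Introduction

The minimum variance portfolio of Markowitz (1952) requires a covariance matrix, and in a large market the errors in estimating that matrix can dominate the allocation. Jagannathan and Ma (2003) found that forbidding short sales reduces the damage. Fan, Zhang and Yu (2008) explained this by an inequality. If every covariance is estimated to within $a_n$ and the weights satisfy $\|\mathbf w\|_1\le c$, then the oracle, actual and empirical risks differ by at most $3a_nc^2$. Typically $a_n$ is of order $\sqrt{(\log p)/n}$.

An attraction of this argument is that it never considers more than two assets at a time. Condition 3 of their paper, for example, is a weak dependence assumption imposed separately on each pair. Fan, Li and Yu (2012) used the same inequality to justify estimating covariances pair by pair.

The factor $c^2$ looks wasteful, however. It gives consistency only for $c=o\{(n/\log p)^{1/4}\}$, the order that also appears in the persistence theory of Greenshtein and Ritov (2004). For i.i.d. observations with light tails, Bartlett, Mendelson and Neeman (2012) showed that the $L_1$ radius can be nearly as large as $\sqrt n$; see also Foygel and Srebro (2011). The minimax lower bounds for regression over $L_1$ balls are linear in the radius (Raskutti, Wainwright and Yu, 2011). To see the scale of the difference, take 500 stocks and 252 daily returns. The fourth root of $n/\log p$ is about 2.5, and its square root is about 6.4.

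These improvements assume something about all the variables jointly. We ask whether a better analysis, or a better allocation rule, could obtain them from pairwise assumptions. The answer is no, even if the returns of each pair of assets are exactly i.i.d. normal. In that model the bound of Fan, Zhang and Yu has the minimax order in $c$, $p$ and $n$ simultaneously, for both allocation and risk assessment. We also determine the value of assuming more. When $p\ge n^{70\min(d,c^2)}$, extending the assumption to every group of $d$ assets divides the rate by a factor of order $\min(\sqrt d,c)$.

Lower bounds with an extra factor of the coefficient norm are known for regression with corrupted covariates (Belloni, Rosenbaum and Tsybakov, 2017). Here every return is observed exactly. It is also known that pairwise distributions need not determine the tail risk of a portfolio (arXiv:2612.45625). They do determine its variance, so our problem has no failure of identification. The difficulty is that the sample can contain a decoy: a hedge that looks as good as the true one in the data, although it is worthless in the population.

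The main work is to plant the decoy while keeping the prescribed marginal laws exactly. That limited independence can conceal a global structure is familiar in computer science; see Alon and Nussboim (2008). For pairs, we exchange one entry between two coupled Gram matrices. For larger groups, we subtract the low-order part of a density and restore positivity by mixing with the product measure. This last idea comes from work on almost $k$-wise independent bits (Alon, Goldreich and Mansour, 2003; Alon *et al.*, 2007; O'Donnell and Zhao, 2018). Our coordinates are entire return histories, so the size of the correction requires a separate argument.

## 2 Risk optimization under assumptions on small groups of assets

### 2.1 Samples that are normal in every $d$ columns

Let $\mathbf R$ be the $n\times p$ matrix of returns, with one row for each period. For a covariance matrix $\Sigma$ and an integer $d\ge2$, let $\mathcal P_d(\Sigma)$ be the set of laws of $\mathbf R$ with the following property: for every set $J$ of at most $d$ assets, the $n$ rows of the submatrix $\mathbf R_J$ are i.i.d. $N(0,\Sigma_J)$. When $d\ge p$, this is the usual normal sample. We assume throughout that $\max_j\sigma_{jj}\le1$, and we allow $\Sigma$ to be singular.

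Every law in $\mathcal P_2(\Sigma)$ satisfies the moment and dependence requirements in Condition 3 of Fan, Zhang and Yu (2008), with absolute constants. This is checked in Appendix A. Indeed, an estimator of $\sigma_{ij}$ computed from assets $i$ and $j$ has exactly the distribution that it has under i.i.d. normal sampling.

For $c\ge1$, put
$$
W_c=\{\mathbf w:\mathbf w^T\mathbf 1=1,\ \|\mathbf w\|_1\le c\},\qquad R(\mathbf w)=\mathbf w^T\Sigma\mathbf w .
$$
Let $\mathbf w_{opt}$ minimize $R$ over $W_c$. The oracle risk $R(\mathbf w_{opt})$ is at most one. The minimax errors of allocation and of risk assessment are
$$
\mathcal E_d=\inf_{\hat{\mathbf w}}\sup E\{R(\hat{\mathbf w})-R(\mathbf w_{opt})\},\qquad
\mathcal A_d=\inf_{\hat r}\sup E|\hat r-R(\mathbf w_{opt})|. \tag{2.1}
$$
The infima are over all measurable functions of the whole matrix $\mathbf R$, with values in $W_c$ and in the real line respectively. The suprema are over $\Sigma$ and over the laws in $\mathcal P_d(\Sigma)$. Define
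$$
d_c=\min(d,c^2),\qquad
\psi_d=\min\Big\{1,\ c^2\sqrt{\frac{\log p}{n\,d_c}}\Big\}. \tag{2.2}
$$
The letters $\kappa,\kappa_0,C$ and $n_0$ denote positive absolute constants.

### 2.2 Lower bounds

Our first result concerns pairs. It needs no relation between $n$, $p$ and $c$.

**Theorem 1.** *For all $n\ge n_0$, $p\ge12$ and $c\ge1$,*
$$
\min(\mathcal E_2,\mathcal A_2)\ \ge\ \kappa\min\Big\{1,\ c^2\sqrt{\frac{\log p}{n}}\Big\}.
$$

The proof shows that errors of this size occur with probability bounded away from zero. Hence the $O_P$ rate of Fan, Zhang and Yu cannot be improved under their Condition 3. The theorem covers shrinkage, factor-based and robust procedures, and any other use of the joint data.

One might hope that a slightly stronger assumption, on triples or quadruples of assets, restores the factor $c$. In a sufficiently large market it does not.

**Theorem 2.** *Let $n\ge n_0$, $d\ge2$ and $c\ge1$. If $p\ge n^{70d_c}$, then*
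$$
\min(\mathcal E_d,\mathcal A_d)\ \ge\ \kappa\,\psi_d .
$$

The constant does not depend on $d$. For each fixed $d$, a polynomial number of assets is enough to force the factor $c^2$. If $d_c$ grows, the theorem requires $p$ to grow faster than every power of $n$.

In the examples behind both theorems, $\mathbf w_{opt}$ is also a global minimum variance portfolio. The exposure constraint is therefore correct, and the lower bounds apply equally to fully invested rules that violate it.

### 2.3 Matching upper bounds

Let $\mathbf S_n=\mathbf R^T\mathbf R/n$ and $R_n(\mathbf w)=\mathbf w^T\mathbf S_n\mathbf w$, and let $\hat{\mathbf w}_{opt}$ minimize $R_n$ over $W_c$. The next result uses standard tools. Its main step is Maurey's sampling argument, in a form close to the transfer principle of Oliveira (2013).

**Theorem 3.** *Let $p\ge2$, $d\ge2$ and $c\ge1$. If $\psi_d\le\kappa_0$, then under every law in $\mathcal P_d(\Sigma)$ each of*
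$$
R(\hat{\mathbf w}_{opt})-R(\mathbf w_{opt}),\qquad
|R(\hat{\mathbf w}_{opt})-R_n(\hat{\mathbf w}_{opt})|,\qquad
|R(\mathbf w_{opt})-R_n(\hat{\mathbf w}_{opt})|
$$
*has expectation at most $C\psi_d$. Whatever the value of $\psi_d$, we have $\max(\mathcal E_d,\mathcal A_d)\le C\psi_d$. If $d\ge4$, then also*
$$
\mathcal E_d\le4\sqrt{p(p+1)/n}+4c^2p(p+1)/n. \tag{2.3}
$$

Thus $\psi_d$ is the minimax rate in the ranges of Theorems 1 and 2. In particular, for $p\ge12$, uniformly consistent allocation under the pairwise assumption is possible if and only if $c=o\{(n/\log p)^{1/4}\}$.

The three discrepancies in Theorem 3 are those bounded in Theorem 1 of Fan, Zhang and Yu (2008). Our lower bounds apply directly to the first and the third. They also apply to the second, because
$$
E\{R(\hat{\mathbf w}_{opt})-R_n(\hat{\mathbf w}_{opt})\}
\ge E\{R(\hat{\mathbf w}_{opt})-R_n(\mathbf w_{opt})\}
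=E\{R(\hat{\mathbf w}_{opt})-R(\mathbf w_{opt})\}.
$$
The same holds with any unbiased covariance estimator in place of $\mathbf S_n$.

Inequality (2.3) shows that Theorem 2 needs some condition on $p$. With $p=12$ and $c=n^{1/4}$, we have $\mathcal E_4=O(n^{-1/2})$, whereas $\mathcal E_2$ stays bounded away from zero.

## 3 Markets with a decoy hedge

### 3.1 Connection with a hedging problem

Let $U$ be an $n\times q$ matrix whose law is in $\mathcal P_d(\Gamma)$, where $2q\le p$ and the diagonal entries of $\Gamma$ are at most 2. Let $F$ be an independent standard normal vector in $\mathbb R^n$. Fix $e\in\{0,1\}^q$ and $0<\gamma\le4$. We form $2q$ assets with return series
$$
\{F\pm(U_l-\gamma e_lF)\}/6,\qquad l=1,\dots,q, \tag{3.1}
$$
and give any remaining assets the series $F/6$. All variances are at most one. Any $d$ assets depend only on $F$ and on at most $d$ columns of $U$, so their joint sample is i.i.d. normal.

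For a portfolio with $\mathbf w^T\mathbf 1=1$, let $z_l$ be the difference between its weights on the two assets in (3.1). Then
$$
36R(\mathbf w)=V(z):=(1-\gamma s)^2+z^T\Gamma z,\qquad s=e^Tz. \tag{3.2}
$$
Removing the market risk $F$ calls for a position $s$ near $1/\gamma$, and we will take $1/\gamma$ to be as large as a constant times $c$. That position magnifies a small residual risk, which can in turn be hedged by assets identified by an unknown label $\theta$.

We write $\Gamma_\theta$ for the covariance matrix when $\theta$ is the true hedge, and $\Gamma_{\theta\theta'}=\Gamma_{\theta'\theta}$ when both $\theta$ and $\theta'$ are true hedges. The corresponding i.i.d. normal laws of $U$ are $P_\theta$ and $P_{\theta\theta'}$. For an exchangeable random pair $(\theta,\theta')$, let $\bar P_\theta$ be the average of $P_{\theta\theta'}$ over $\theta'$ given $\theta$. We shall construct laws $Q_\theta$ such that
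$$
Q_\theta\in\mathcal P_d(\Gamma_\theta),\qquad
Q_\theta(H)\ge\alpha\{\bar P_\theta(H)-1/4\}\quad\text{for all events }H, \tag{3.3}
$$
where $\alpha\in(0,1]$ is an absolute constant. Under $Q_\theta$ only one hedge is real. With probability bounded away from zero, however, the data look as if two were, and do not reveal which is the decoy.

### 3.2 A market for pairs

Fix $\rho=1/100$, $0<\delta\le1$ and $N\ge1$. The columns of $U$ are
$$
A_b\quad\text{and}\quad Y_b=A_b+\sqrt\delta\,x_b,\qquad b=0,1,\dots,N+1. \tag{3.4}
$$
The vector $e$ selects $Y_0$. For $T\subset\{1,\dots,N+1\}$ with $|T|\le2$, the law $P_T$ has i.i.d. centered normal rows. Within a row, the $A_b$ and $x_b$ have unit variances and are uncorrelated, except that $x_0$ and $x_b$ have correlation $\rho$ for $b\in T$. The labels $(\theta,\theta')$ form a uniformly chosen ordered pair of distinct indices in $\{1,\dots,N+1\}$.

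Making $b$ a true hedge changes only one covariance among the observed columns, that of $Y_0$ and $Y_b$, and changes it by $\rho\delta$. With $\delta$ of order $\sqrt{(\log N)/n}$, this is comparable to the largest sampling error among $N$ covariances. The change is nevertheless obvious in the four columns $A_0,Y_0,A_b,Y_b$ together. Lemma 2 in Appendix B shows how to produce the same appearance while preserving the law of every pair.

### 3.3 A market for groups of $d$ assets

Fix integers $m\ge1$, $k\ge2m$ and $B\ge1$. The columns of $U$ are now $Y_1,\dots,Y_m$, which are selected by $e$, and independent standard normal vectors $X_{lj}$ for $l\le k$ and $j\le B+1$. A label $\theta\in\{1,\dots,B+1\}^k$ chooses one column for each $l$. Put $\bar X_\theta=k^{-1}\sum_lX_{l\theta_l}$. The pair $(\theta,\theta')$ is uniform among pairs that differ in every coordinate. The normal laws are
$$
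P_\theta:\ Y_i=\bar X_\theta+\xi_i,\qquad
P_{\theta\theta'}:\ Y_i=\bar X_\theta+\bar X_{\theta'}+\xi_i'. \tag{3.5}
$$
Here $\xi$ and $\xi'$ are independent of $X$, with i.i.d. rows distributed as $N(0,I_m)$ and $N(0,I_m-k^{-1}\mathbf 1\mathbf 1^T)$ respectively.

The averages $\bar X_\theta$ are the codewords of a sparse superposition code (Joseph and Barron, 2012). The intuition is that of Wyner's (1975) wire-tap channel. An observer of only $d$ of the $Y_i$ receives information of order $nd/k$ about the decoy, whose entropy is $k\log B$. The decoy should therefore be nearly invisible to that observer when $k^2$ exceeds a constant times $nd/\log B$. Lemma 3 in Appendix B makes it exactly invisible.

## 4 Conclusion

The factor $c^2$ in the gross-exposure bound is the exact cost of making assumptions one pair of assets at a time. Under the pairwise normal model, no allocation rule and no estimator of the oracle risk improves its order. In sufficiently large markets, the factor $c$ is recovered only when the assumption covers groups of about $c^2$ assets.

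These are worst-case statements about orders of magnitude, and our constants are not optimized. We make no claim of sharpness under Conditions 1 and 2 of Fan, Zhang and Yu (2008), which restrict the joint process. For $d\ge3$ and $p<n^{70d_c}$, we have not determined the minimax rate.

## Appendix A: Conditions and Proofs

We write $|\cdot|$ for the Euclidean norm and use two standard facts.

**Fact 1** (Mehler's formula). Let $u,u'$ be standard normal vectors in $\mathbb R^j$ whose coordinate pairs are i.i.d. bivariate normal with correlation $r$, $|r|<1$. Their joint density relative to independence is $\sum_\beta r^{\beta_1+\dots+\beta_j}H_\beta(u)H_\beta(u')$, where the $H_\beta$ are the orthonormal Hermite polynomials. Its second moment under independence is $(1-r^2)^{-j}$.

The corresponding second moment for the pair $(|u|,|u'|)$ is $\sum_{i\ge0}r^{4i}=(1-r^4)^{-1}$. This holds because the radial functions have an orthonormal basis of Laguerre polynomials, one in each even Hermite degree (Kibble, 1941).

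**Fact 2** (Davidson and Szarek, 2001, Theorem II.13). For an $n\times j$ standard normal matrix with $j\le n$, each of the events $s_{\max}>\sqrt n+\sqrt j+t$ and $s_{\min}<\sqrt n-\sqrt j-t$ has probability at most $e^{-t^2/2}$, for $t>0$. Here $s_{\max}$ and $s_{\min}$ are the extreme singular values.

*Verification of Condition 3.* That condition concerns the centered series $\eta_t$ formed from $R_{ti}R_{tj}$ or from $R_{ti}$. Under a law in $\mathcal P_2(\Sigma)$, each such series is i.i.d. and $E|\eta_t|^k\le4^kk!$. For $s_1\le\dots\le s_u\le t_1\le\dots\le t_v$, independence and Hölder's inequality give
$$
|\mathrm{cov}(\eta_{s_1}\cdots\eta_{s_u},\ \eta_{t_1}\cdots\eta_{t_v})|\le8^{u+v}(u+v)!\,1\{t_1=s_u\}.
$$
These are the required inequalities with $a=0$, $b=\nu=1$ and $B=8$, in the notation of that paper. The only remaining requirement is the growth restriction $\log p=o(n^{1/5})$.

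Both lower bounds use the following lemma.

**Lemma 1.** *In the setting of §3.1, let $1\le c_0\le c$ and $0<\omega\le v\le c_0^{-2}$. Suppose that there are a matrix $L$ and vectors $\mu_\theta$ such that, for every possible pair of labels, $|\mu_\theta-\mu_{\theta'}|^2=2\omega$ and*
$$
z^T\Gamma_\theta z=vs^2+|Lz+s\mu_\theta|^2,\qquad
z^T\Gamma_{\theta\theta'}z=(v-\omega)s^2+|Lz+s(\mu_\theta+\mu_{\theta'})|^2. \tag{A.1}
$$
*Suppose also that each squared norm in (A.1) vanishes at some $z$ with $s=1$ and $\|z\|_1\le4$. If (3.3) holds, then*
$$
\min(\mathcal E_d,\mathcal A_d)\ge\alpha c_0^2\omega/40000 .
$$

*Proof.* We first check that every $z$ with $\|z\|_1\le c$ comes from a portfolio in $W_c$. If $\|z\|_1\ge1$, put $\lambda=(1+\|z\|_1^{-1})/2$. Give weight $\lambda|z_l|$ to the asset in (3.1) that has the sign of $z_l$, and weight $-(1-\lambda)|z_l|$ to the other. These weights sum to one and have gross exposure $\|z\|_1$. If $\|z\|_1<1$, take $\lambda=1$ and divide the remaining wealth equally between the two assets with $l=1$.

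Set $\gamma=4/c_0$. Let $v'=v$ under $\Gamma_\theta$ and $v'=v-\omega$ under $\Gamma_{\theta\theta'}$. By (A.1), the unconstrained minimum of $V$ is $v'/(\gamma^2+v')$. It is attained at a point with $s=\gamma/(\gamma^2+v')$ and $\|z\|_1\le4/\gamma\le c$. Hence it equals $36R(\mathbf w_{opt})$.

Let $s_*=\gamma/(\gamma^2+v)$, which is at least $1/(2\gamma)$, and let $\varepsilon=\omega/(16\gamma^2)=c_0^2\omega/256$. For any $z$, the sum of the excesses of $V$ under $\Gamma_\theta$ and $\Gamma_{\theta'}$ is
$$
2(\gamma^2+v)(s-s_*)^2+|Lz+s\mu_\theta|^2+|Lz+s\mu_{\theta'}|^2
\ \ge\ \omega\{(s-s_*)^2+s^2\}\ \ge\ \omega s_*^2/2\ \ge\ 2\varepsilon .
$$

Property (3.3) is preserved when the independent vector $F$ is appended to $U$. Given an allocation rule, let $H_\theta$ be the event that its excess risk under $\Gamma_\theta$ is at least $\varepsilon/36$. The events $H_\theta$ and $H_{\theta'}$ cover the sample space. Exchangeability and the identity $P_{\theta\theta'}=P_{\theta'\theta}$ give
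$$
E\,\bar P_\theta(H_\theta)=\tfrac12E\{P_{\theta\theta'}(H_\theta)+P_{\theta\theta'}(H_{\theta'})\}\ge\tfrac12 .
$$
By (3.3), $Q_\theta(H_\theta)\ge\alpha/4$ for some $\theta$. This proves the bound on $\mathcal E_d$.

The oracle risk has a common value $r_1$ under all the $\Gamma_\theta$, and a common value $r_2$ under all the $\Gamma_{\theta\theta'}$. They satisfy
$$
36(r_1-r_2)=\frac{\gamma^2\omega}{(\gamma^2+v)(\gamma^2+v-\omega)}\ge4\varepsilon .
$$
Let $H=\{|\hat r-r_1|\ge\varepsilon/18\}$. If $E\,P_{\theta\theta'}(H)\ge1/2$, then $Q_\theta(H)\ge\alpha/4$ for some $\theta$. Otherwise some $P_{\theta\theta'}$, which is itself an admissible law, gives probability at least $1/2$ to the event $|\hat r-r_2|\ge\varepsilon/18$. This proves the bound on $\mathcal A_d$. ∎

*Proof of Theorem 1.* Use the market of §3.2 with
$$
N=\min\{\lfloor p/4\rfloor-2,\ \lfloor e^{n/64}\rfloor\},\qquad
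\delta=\min\Big\{1,\ \rho^{-1}\sqrt{\frac{\log(2N)}{2n}}\Big\}. \tag{A.2}
$$
Then $N\ge1$ and $2q=4(N+2)\le p$. Let $z_b$ and $z_b'$ be the coefficients of $Y_b$ and $A_b$, so that $s=z_0$. We have
$$
z^T\Gamma_Tz=\delta(1-|T|\rho^2)s^2+\sum_{b\ge0}(z_b+z_b')^2+\delta\sum_{b\ge1}(z_b+\rho s1\{b\in T\})^2 .
$$
This is (A.1) with $v=\delta(1-\rho^2)$ and $\omega=\delta\rho^2$. When $s=1$, both sums vanish at a point with $\|z\|_1=2(1+|T|\rho)\le4$.

Lemma 2 gives (3.3). Lemma 1, with $c_0^2=\min(c^2,\delta^{-1})$, now gives a lower bound of order $\min(1,c^2\delta)$. Since $\log(2N)\ge\kappa\min(\log p,n)$ and $c\ge1$, the theorem follows. ∎

*Proof of Theorem 2.* Use the market of §3.3 with
$$
m=\min(\lfloor c^2\rfloor,n),\quad d'=\min(d,m),\quad B=\lfloor\sqrt p\rfloor,\quad
k=\max\Big\{2m,\ \Big\lceil\sqrt{8nd'/\log B}\,\Big\rceil\Big\}.
$$
Since $1\le d'\le d_c$, for large $n$ we have $B\ge n^{32d'}$, $k\le2n$ and $2q=2\{m+k(B+1)\}\le p$.

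Write $z=(y,x)$ for the coefficients of the $Y_i$ and the $X_{lj}$, so that $s=\sum_iy_i$. Let $1_\theta$ be the indicator of the columns chosen by $\theta$. By (3.5),
$$
z^T\Gamma_\theta z=|y|^2+|x+s1_\theta/k|^2,\qquad
z^T\Gamma_{\theta\theta'}z=|y|^2-s^2/k+|x+s(1_\theta+1_{\theta'})/k|^2 .
$$
Since $|y|^2=s^2/m+|y-s\mathbf 1/m|^2$, this is (A.1) with
$$
v=1/m,\qquad\omega=1/k,\qquad Lz=(y-s\mathbf 1/m,\ x),\qquad\mu_\theta=(0,\ 1_\theta/k).
$$
When $s=1$, the squared norms in (A.1) vanish at points with $\|z\|_1\le3$.

To define $Q_\theta$, draw $\xi$ and the $kB$ columns not chosen by $\theta$ from the law $Q$ of Lemma 3, with $d'$ in place of $d$. Draw the $k$ chosen columns independently as standard normal vectors, and put $Y_i=\bar X_\theta+\xi_i$. Any $d'$ of the $Y_i$, jointly with all the $X_{lj}$, have the same law as under $P_\theta$. Hence $Q_\theta\in\mathcal P_d(\Gamma_\theta)$. The same construction with the law $\Pi$ of Lemma 3 in place of $Q$ produces $\bar P_\theta$. Thus (3.3) holds with $\alpha=1/2$.

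Lemma 1, with $c_0^2=m$, gives a lower bound of order
$$
\frac mk\ \ge\ \kappa\min\Big\{1,\ m\sqrt{\frac{\log p}{nd'}}\Big\}.
$$
If $m=\lfloor c^2\rfloor$, then $m/\sqrt{d'}\ge c^2/(2\sqrt{d_c})$. If $m=n$, the minimum equals one because $d'\le n$. In either case the bound is at least a constant times $\psi_d$. ∎

*Proof of Theorem 3.* Let $r=\min(\lfloor d/2\rfloor,\lfloor c^2\rfloor)$, so that $d_c/3\le r\le d_c$. Put
$$
\Delta=\max_{|J|\le2r}\big\|\Sigma_J^{-1/2}(\mathbf S_n-\Sigma)_J\Sigma_J^{-1/2}\big\|_{op}.
$$
The inverses are taken on the range of $\Sigma_J$, which almost surely contains the rows of $\mathbf R_J$.

Fix $\mathbf w\in W_c$. Consider the random vector that equals $\|\mathbf w\|_1\mathrm{sign}(w_j)$ times the $j$th unit vector with probability $|w_j|/\|\mathbf w\|_1$. Let $u$ and $u'$ be two independent averages of $r$ independent copies of it. Then $Eu=\mathbf w$ and $ER(u)\le R(\mathbf w)+c^2/r$. The supports of $u$ and $u'$ together contain at most $2r$ indices. Taking expectations over $u$ and $u'$ only,
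$$
|R_n(\mathbf w)-R(\mathbf w)|=|E\,u^T(\mathbf S_n-\Sigma)u'|
\le\Delta\,E\sqrt{R(u)R(u')}\le\Delta\{R(\mathbf w)+c^2/r\}. \tag{A.3}
$$

Suppose that $\psi_d\le\kappa_0<1$. Then $d_c\log p\le\kappa_0^2n$. By Fact 2 and a union bound,
$$
P(\Delta>2a+a^2)\le2p^{2r}e^{-t^2/2},\qquad a=(\sqrt{2r}+t)/\sqrt n .
$$
For small enough $\kappa_0$, it follows that $E\Delta^2\le Cr(\log p)/n$ and $P(\Delta>1/2)\le2e^{-n/C}$.

On the event $\Delta\le1/2$, apply (A.3) at $\hat{\mathbf w}_{opt}$ and at $\mathbf w_{opt}$. Since $R(\mathbf w_{opt})\le1\le c^2/r$, we obtain
$$
R(\hat{\mathbf w}_{opt})-R(\mathbf w_{opt})\le8\Delta c^2/r,\qquad
|R(\hat{\mathbf w}_{opt})-R_n(\hat{\mathbf w}_{opt})|\le6\Delta c^2/r .
$$
On the complement, these quantities are at most $c^2$ and $2\Delta c^2$. By the Cauchy–Schwarz inequality, the complement contributes at most $Cc^2/n\le C\psi_d$ to their expectations. This proves the first two bounds, and the triangle inequality gives the third.

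If $\psi_d>\kappa_0$, holding a single asset and taking $\hat r=0$ give errors at most $1\le\psi_d/\kappa_0$.

Finally, let $d\ge4$, and let $\Delta_0$ be the Frobenius norm of $\Sigma^{-1/2}(\mathbf S_n-\Sigma)\Sigma^{-1/2}$. Each monomial of $\Delta_0^2$ involves at most four assets. Its expectation therefore equals that under i.i.d. normal sampling, and $E\Delta_0^2\le p(p+1)/n$. Almost surely, $|R_n(\mathbf w)-R(\mathbf w)|\le\Delta_0R(\mathbf w)$ for all $\mathbf w$. The excess risk is thus at most $4\Delta_0$ when $\Delta_0\le1/2$, and at most $c^2$ otherwise. Markov's inequality gives (2.3). ∎

## Appendix B: Planting a Decoy with Exact Marginal Laws

**Lemma 2.** *For $n\ge n_0$, the market of §3.2 with parameters (A.2) admits laws $Q_\theta$ satisfying (3.3) with $d=2$ and $\alpha=1/201$.*

*Proof.* Fix $\theta$, and let $b$ range over the $N$ other labels. Let $\ell_b=\ell(Y_0,Y_b)$ be the likelihood ratio of the law of $(Y_0,Y_b)$ under $P_{\theta b}$ to its law under $P_\theta$. It depends only on the Gram matrix of these two columns, and $E_\theta(\ell_b\mid Y_0)=1$. Their correlation under $P_{\theta b}$ is at most $\rho\delta$. By Fact 1,
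$$
E_\theta\ell_b^2\le\exp(2n\rho^2\delta^2)\le2N,\qquad\text{so}\qquad P_{\theta b}(\ell_b>100N)\le0.02. \tag{B.1}
$$

Call $(A_0,Y_0,A_\theta,Y_\theta,A_b,Y_b)$ the block. Write its Gram matrix as $G=(g,t)$, where $t=Y_0^TY_b$ and $g$ collects all the other entries on or above the diagonal.

Any finite measure on positive definite $6\times6$ matrices lifts to a measure on blocks: multiply $G^{1/2}$ on the left by an independent, uniformly distributed $n\times6$ matrix with orthonormal columns. The lift is invariant under orthogonal transformations of $\mathbb R^n$. Its marginal on two columns is determined by the corresponding $2\times2$ principal submatrix of $G$. The block laws under $P_\theta$ and $P_{\theta b}$ are the lifts of their Gram laws.

*Step 1: the entries $g$ carry little information.* The entries $g$ do not involve $x_0^Tx_b$. Condition on $A_0,A_\theta,A_b,x_\theta$, which have the same law under $P_\theta$ and $P_{\theta b}$. The vectors $(x_0-\rho x_\theta)/\sqrt{1-\rho^2}$ and $x_b$ are then standard normal. Their coordinatewise correlation is zero under $P_\theta$ and $r=\rho/\sqrt{1-\rho^2}$ under $P_{\theta b}$.

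Given the four conditioning vectors, $g$ is determined by the projections of these two vectors on their span and by the lengths of the two residuals. The projections are independent of the residuals. By Fact 1, the chi-square divergence between the two laws of $g$ is at most $(1-r^2)^{-4}(1-r^4)^{-1}-1$. Their total variation distance is therefore less than $0.02$.

*Step 2: exchange one entry.* Couple $G^1=(g,t)$ with $G^2=(g',t')$ so that they have the Gram laws under $P_\theta$ and $P_{\theta b}$ respectively, and $P(g\ne g')\le0.02$. Next draw $G^3=(g'',t')$ from the Gram law under $P_\theta$, conditioned to have the same $(Y_0,Y_b)$ principal submatrix as $G^2$. Then $G^3$ has density $\ell_b$ relative to the Gram law under $P_\theta$. Finally put $G^4=(g'',t)$. Let
$$
\mathcal G=\{g=g',\ \ \ell_b(G^2)\le100N,\ \ G^4\text{ is positive definite}\}.
$$

We claim that $P(\mathcal G)\ge0.95$ for large $n$. Express the Gram matrices in the basis $(A_0,x_0,A_\theta,x_\theta,A_b,x_b)$ and divide them by $n$. Under $P_\theta$, the population matrix in this basis has least eigenvalue $1-\rho$. By Fact 2, for large $n$ the sample matrix has least eigenvalue below $1/2$ with probability at most $e^{-n/32}$. Since $\ell_b(G^3)=\ell_b(G^2)$, the probability that this happens to $G^3$ while $\ell_b(G^2)\le100N$ is at most $100Ne^{-n/32}\le100e^{-n/64}$.

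In this basis, $G^4$ differs from $G^3$ only in the $(x_0,x_b)$ entry and its transpose. When $g=g'$, the difference equals the difference between the values of $x_0^Tx_b/n$ in $G^1$ and $G^2$. These values have means $0$ and $\rho$ and variances $O(1/n)$. The perturbation thus has operator norm at most $1/4$ with probability $1-O(1/n)$. Together with (B.1), this proves the claim.

On $\mathcal G$, the following holds for every pair of columns:

> The $2\times2$ principal submatrices of $G^2$ and $G^4$ are those of $G^1$ and $G^3$, in some order.

For the pair $(Y_0,Y_b)$, the matrix $G^2$ agrees with $G^3$, and $G^4$ agrees with $G^1$. For every other pair, $G^2$ agrees with $G^1$, and $G^4$ agrees with $G^3$. Moreover, all four matrices have the same entry $|Y_0|^2$.

Let $\nu_b^i$ be the lift of the measure $P(G^i\in\cdot\,,\ \mathcal G)$. It follows that the signed measure
$$
\nu_b^2+\nu_b^4-\nu_b^1-\nu_b^3 \tag{B.2}
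$$
has zero marginal on every pair of block columns. This remains true after multiplication by any bounded function of $|Y_0|$.

*Step 3: attach the other columns.* The columns outside the block are independent of it, and have the same law, under $P_\theta$ and $P_{\theta b}$. Let $K_b(\cdot\mid Y_0)$ be that law restricted, without renormalization, to the event
$$
H_b=\Big\{\sum_{j\ge1,\ j\ne\theta,b}\ell(Y_0,Y_j)\le100N\Big\}.
$$
Its total mass is at least $0.99$ by Markov's inequality. By orthogonal invariance, this mass depends only on $|Y_0|$. Put
$$
\pi_b^i=\nu_b^i\otimes K_b,\qquad D_b=\pi_b^2+\pi_b^4-\pi_b^1-\pi_b^3 .
$$

Every two-column marginal of $D_b$ is zero. To see this, integrate a bounded function of two columns against $K_b$ first. If both columns are in the block, this multiplies the function by a function of $|Y_0|$. Otherwise it produces a function of $Y_0$ and at most one other block column. In both cases the integral against (B.2) vanishes.

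*Step 4: positivity.* Define
$$
Q_\theta=P_\theta+\frac1{201N}\sum_bD_b .
$$
It has total mass one and the same two-column marginals as $P_\theta$. By construction,
$$
\pi_b^1\le P_\theta,\qquad\pi_b^3\le\ell_b\,1\{\ell_b\le100N\}\,1_{H_b}\,P_\theta .
$$
If $1\{\ell_b\le100N\}1_{H_b}=1$ for some $b$, then the sum of all $N$ likelihood ratios is at most $200N$. Hence $N^{-1}\sum_b(\pi_b^1+\pi_b^3)\le201P_\theta$, and so
$$
Q_\theta\ge\frac1{201N}\sum_b\pi_b^2\ge0 .
$$
Finally, $\pi_b^2\le P_{\theta b}$, and $\pi_b^2$ has mass at least $0.95\times0.99>3/4$. This gives (3.3). ∎

For the last lemma, let $X=(X_{lj})_{l\le k,\,j\le B}$ consist of independent standard normal vectors in $\mathbb R^n$. Let $\Pi$ be the law of $(\xi,X)$ when $\xi_i=\bar X_\tau+\xi_i'$ for $i\le m$. Here $\tau$ is uniform on $\{1,\dots,B\}^k$, $\xi'$ is as in (3.5), and $X,\tau,\xi'$ are independent.

**Lemma 3.** *Suppose that $n\ge n_0$, $1\le d\le m$, $2m\le k\le2n$, $k^2\ge8nd/\log B$ and $B\ge n^{32d}$. There is a law $Q$ of $(\xi,X)$ such that:*

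1. *$X$ has the law above, and given $X$, any $d$ of the $\xi_i$ are independent standard normal vectors;*
2. *$Q(H)\ge\{\Pi(H)-1/4\}/2$ for every event $H$.*

*Proof.* In this proof, $E$ and all densities refer to the product standard normal measure. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in the other parameters. Note that $m\le n$.

Let $x=(x_1,\dots,x_k)$ consist of independent standard normal vectors in $\mathbb R^n$, with average $\bar x$. Let $h(\xi,x)$ be the density of the law in which $\xi_i=\bar x+\xi_i'$. Under this law, each of $\xi$ and $x$ is standard normal, and within a row $\xi_i$ and $x_l$ have covariance $1/k$. In particular, $E(h\mid\xi)=1$.

For $J\subset\{1,\dots,m\}$ and $I\subset\{1,\dots,k\}$, a row of $\xi_J$ and the same row of $x_I$ have at most one nonzero canonical correlation. Its square is $|J||I|/k^2\le1/2$. For $|J|\le d$, Fact 1 gives
$$
E\{E(h\mid\xi_J,x_I)^2\}=(1-|J||I|/k^2)^{-n}\le\exp(2nd|I|/k^2)\le B^{|I|/4}. \tag{B.3}
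$$

*Step 1: discretize $\xi$.* Partition the real line into intervals of length $n^{-4}$ covering $[-n,n)$ and two half-lines. The product partition of the space of $\xi$ has $(2n^5+2)^{nm}\le e^{n^3}$ cells. Let $h^\circ$ be the conditional expectation of $h$ given $x$ and the cell of $\xi$. Then $E(h^\circ\mid\xi)=1$. By Jensen's inequality, $h^\circ$ also satisfies the final bound in (B.3).

Put $M=I_m-k^{-1}\mathbf 1\mathbf 1^T$, whose eigenvalues lie in $[1/2,1]$. The gradient of $\log h$ with respect to the $t$th row $\xi^{(t)}$ is $\xi^{(t)}-M^{-1}(\xi^{(t)}-\bar x_t\mathbf 1)$. Its norm is at most $5n\sqrt m$ when all entries of $\xi$ and $\bar x$ lie in $[-n,n]$. On such a cell, $\log h$ varies by at most $n\cdot5n\sqrt m\cdot n^{-4}\sqrt m\le5/n$, so $h^\circ\ge e^{-5/n}h$. Under $h$, all these entries lie in $(-n,n)$ with probability $1-o(1)$. Therefore $E(h-h^\circ)_+=o(1)$.

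*Step 2: bound the small marginals.* Let
$$
\mathcal G=\{E(h^\circ\mid\xi_J,x_I)\le B^{|I|/2}\ \text{ for all }|J|\le d\text{ and all }I\ne\emptyset\}.
$$
By (B.3) and Markov's inequality,
$$
E(h^\circ1_{\mathcal G^c})\le(m+1)^d\{(1+B^{-1/4})^k-1\}=o(1).
$$
Define
$$
f=h^\circ1_{\mathcal G}+1-E(h^\circ1_{\mathcal G}\mid\xi).
$$
Then $f\ge h^\circ1_{\mathcal G}\ge0$, and $f$ depends on $\xi$ only through its cell. Moreover,
$$
E(h-f)_+=o(1),\qquad E(f\mid\xi)=1,\qquad E(f\mid\xi_J,x_I)\le B^{|I|/2}+1\quad(|J|\le d). \tag{B.4}
$$
The last bound holds pointwise. Indeed, if the inequality defining $\mathcal G$ fails at a value of $(\xi_J,x_I)$, then $1_{\mathcal G}$ vanishes for all values of the remaining coordinates.

*Step 3: control the low-order part.* For a function $u$ of $\xi$, let
$$
\mathcal Tu=\sum_{|J|\le d}\ \sum_{J'\subset J}(-1)^{|J\setminus J'|}E(u\mid\xi_{J'})
$$
be its Hoeffding projection of order at most $d$. Any other arguments of $u$ are held fixed. We have $\mathcal T1=1$ and $E(u-\mathcal Tu\mid\xi_J)=0$ for $|J|\le d$. The double sum has at most $\Lambda=(4n)^d$ terms.

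Put $\phi=\mathcal T(f-1)$. For every fixed $\xi$, (B.4) gives
$$
E_x\phi(\xi,x)=0,\qquad E_x\{|\phi(\xi,x)|\mid x_I\}\le3\Lambda B^{|I|/2}\quad\text{for all }I. \tag{B.5}
$$
With $X^\tau=(X_{1\tau_1},\dots,X_{k\tau_k})$, define
$$
W(\xi,X)=B^{-k}\sum_\tau f(\xi,X^\tau),\qquad
\Phi=\mathcal TW-1=B^{-k}\sum_\tau\phi(\xi,X^\tau).
$$

Fix $\xi$ and let $r=2n^3$. For independent uniform labels $\tau^1,\dots,\tau^r$,
$$
E_X\Phi^r=E_\tau E_X\prod_{i=1}^r\phi(\xi,X^{\tau^i}).
$$
Let $O_i$ be the number of columns chosen by $\tau^i$ that were already chosen by an earlier label, and let $O=\sum_iO_i$. Integrate out the new columns of each factor, beginning with the last factor. By (B.5), the inner expectation has absolute value at most $(3\Lambda)^rB^{O/2}$.

The inner expectation is zero if some label shares no column with any other. In the remaining cases $O\ge r/2$, since a column chosen $j\ge2$ times contributes $j-1\ge j/2$ to $O$. Also, each of the $rk$ successive choices repeats an earlier column with conditional probability at most $r/B$. Consequently,
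$$
E_X\Phi^r\le(3\Lambda)^rB^{-r/8}E_\tau B^{3O/4}
\le(3\Lambda B^{-1/8})^r(1+rB^{-1/4})^{rk}\le e^{1-r}.
$$
The last step uses $B^{1/8}\ge n^{4d}\ge3e\Lambda$ and $B^{1/4}\ge n^8\ge r^2k$, both valid for large $n$.

The function $\Phi$ depends on $\xi$ only through its cell. By Markov's inequality and a union bound over the cells, the set
$$
\mathcal X=\{X:\ \sup_\xi|\Phi(\xi,X)|\le1\}
$$
has probability at least $1-e^{1-n^3}$.

*Step 4: correct the density.* Let $Q$ have density
$$
q(\xi,X)=1+\tfrac12(W-\mathcal TW)\,1\{X\in\mathcal X\}.
$$
On $\mathcal X$ we have $\mathcal TW\le2$, and hence $q\ge W/2\ge0$. Outside $\mathcal X$ we have $q=1$. The indicator depends on $X$ alone, so $E(q\mid\xi_J,X)=1$ for all $|J|\le d$. This proves the first assertion.

The density of $\Pi$ is $W_0=B^{-k}\sum_\tau h(\xi,X^\tau)$, and $E(W_0-W)_+\le E(h-f)_+=o(1)$. Under $\Pi$, the matrix $X$ is standard normal. Therefore, for every event $H$,
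$$
2Q(H)\ge E(W1_H1_{\mathcal X})\ge\Pi(H)-\Pi(X\notin\mathcal X)-E(W_0-W)_+=\Pi(H)-o(1).
$$
This proves the second assertion. ∎
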